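# An Optimal Stopping Rule for Anytime Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when an anytime causal discovery algorithm may stop, allowing for latent confounders and selection bias. Such an algorithm performs conditional independence (CI) tests with growing condition sets and holds a sound partial ancestral graph (PAG) after every iteration. An iteration that removes no edge does not show that the graph is final, since a much larger separating set may remain hidden. We show that after iteration $r$ one can decide, from the current PAG on $n$ nodes and in time $n^{r+O(1)}$, whether any further test could change it. This gives a sound and complete algorithm that needs no sparsity bound. On every graph, its largest condition set is as small as any correct algorithm can achieve on that graph. The rule takes polynomial time if the PAG has no bidirected edges. In general its cost is essentially unavoidable: the stopping decision is coNP-complete and has no $f(r)n^{o(r)}$ algorithm under the exponential time hypothesis. Unless P = NP, every safe polynomial-time rule stops late by a factor of $n^{1/2-\varepsilon}$ on some graphs.

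## 1 Introduction

Causal questions are usually answered relative to a causal graph, which often has to be learned from observational data. Under the causal Markov and faithfulness assumptions, this can be done by CI tests (Spirtes et al., 2000). When latent confounders and selection bias are allowed, the observed independence relations are described by a maximal ancestral graph (MAG; Richardson and Spirtes, 2002). The target of learning is the PAG that represents its Markov equivalence class.

The *order* of a CI test is the size of its condition set. Tests of high order need large samples, so it is natural to proceed by increasing order. The ICD algorithm of Rohekar et al. (2020) does so with a single repeated step. It stops when a flag, *done*, reports that no candidate condition set of the current size is left. This can happen long after the outcome is settled. On a bidirected cycle, for example, the tests of order 0 already determine the PAG, yet candidates remain up to order $n-2$.

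In this paper we ask what the exact form of this flag is: **what is the first iteration at which the current PAG is certain to be final, and can that iteration be recognized?** A rival model may agree with every test so far and differ only through a separating set of size proportional to $n$. It may also be a subgraph of only a few of the exponentially many MAGs that the PAG represents. We prove that if any rival exists after iteration $r$, then one is specified by an edge, at most two small cliques, and at most $r+1$ neighbors of the edge. We also prove that the resulting search cannot be substantially shortened.

## 2 Related Work

FCI (Spirtes et al., 2000) and ICD (Rohekar et al., 2020, 2021) terminate by exhausting their candidate sets. Anytime FCI (Spirtes, 2001) remains sound when interrupted, but does not recognize when an interruption loses nothing. RFCI (Colombo et al., 2012) saves tests by giving up completeness. FCI+ (Claassen et al., 2013) uses polynomially many tests for bounded degree, but takes the degree bound as input and may use unnecessarily large condition sets.

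Without latent variables, Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) describe what tests of a prescribed order reveal, and Chickering (2020) bounds the order needed by greedy search in terms of the number of parents. The closest earlier stopping rule we know is due to Malouche (2007). It is a sufficient condition, based on degrees, for undirected graphs. Our rule is necessary and sufficient, and applies to all MAGs. Orienting a PAG under background knowledge was recently shown to be NP-hard (arXiv:2612.24476); our hardness result involves no background knowledge.

Several of our tools have earlier sources. Lemma 1 is essentially the construction behind anytime FCI, and is Kocaoglu's closure in the case of DAGs. Examining a class through its single-edge deletions is an idea used for DAGs by Chickering (2002) and Zhang et al. (2024). Lemmas 4 and 6 adapt the representatives and mark changes of Zhang and Spirtes (2005), Tian (2005) and Zhang (2008a). The main new arguments are Lemmas 7, 8 and 9.

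## 3 Optimal Stopping of Iterative Causal Discovery

After fixing notation, we give the algorithm, prove that it stops at the optimal iteration, and bound its complexity from both sides.

### 3.1 Preliminaries

An *ancestral graph* has edges →, ↔ and —. An arrowhead at $u$ on an edge $uv$ means that $u$ is not an ancestor of $v$, and endpoints of undirected edges receive no arrowheads. Nodes joined by ↔ are *spouses*. Separation means m-separation. An ancestral graph is a MAG if every nonadjacent pair can be separated. Every MAG arises from a causal DAG with latent and selection variables. The MAGs represented by a PAG are its *members*. The symbol ∗ stands for any edge mark.

The set $\mathrm{Ant}_G(X)$ consists of $X$ and all nodes that reach $X$ along undirected edges and forward directed edges. Such a path is directed if its first node receives an arrowhead. A set is *anterior* if $X=\mathrm{Ant}_G(X)$.

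A *collider path* is a path whose interior nodes are all colliders; a single edge counts. The *augmented graph* of a set $T$ joins two nodes of $T$ whenever a collider path inside $T$ does. We write $H_G(a,b)$ for the augmented graph of $\mathrm{Ant}_G(a,b)$. We write $\kappa_G(a,b)$ for the least size of a set separating $a$ and $b$, or $\infty$ if there is none.

We use four published facts.

**F1** (Richardson and Spirtes, 2002; van der Zander et al., 2019). A set $Z$ separates $a,b$ if and only if it is an $a$–$b$ vertex cut in the augmented graph of $\mathrm{Ant}(\{a,b\}\cup Z)$. Hence $\kappa_G(a,b)$ is the size of a minimum cut in $H_G(a,b)$, and is computable in polynomial time. For nonadjacent $a,b$, it is infinite exactly when a collider path joins them inside $\mathrm{Ant}(a,b)$. Such an *inducing path* consists of bidirected edges, and neither endpoint is anterior to the other.

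**F2** (Zhao et al., 2005). If two MAGs are Markov equivalent, then every collider path in one has a subsequence, with the same endpoints, that is a collider path in the other.

**F3** (Spirtes and Richardson, 1996; Ali et al., 2009). Two MAGs with the same skeleton are Markov equivalent if each nonadjacent pair has a set that separates it in both. Indeed, equivalence is decided by the collider status on unshielded triples and shared discriminating paths, and any one set separating the endpoints determines that status.

**F4** (Zhang, 2008a, Theorem 2 and Appendix A). FCI's complete orientation rules produce the PAG from the skeleton and one separating set per nonadjacent pair. Every PAG has the following properties.

- If $u$ ∗→ $v$ ∘–∗ $w$, then $u$ ∗→ $w$. If moreover $u\to v$, the edge $uw$ is not bidirected.
- The endpoints of an edge –∘ receive no arrowheads.
- The ∘–∘ edges form a chordal graph. Orienting it as a DAG without unshielded colliders, and turning all edges ∘→ and –∘ into →, yields a member.

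Throughout, $M$ is the true MAG and tests are answered by a perfect oracle. Following Spirtes (2001), two MAGs are *$r$-equivalent* if they agree on all tests of order at most $r$. The *$r$-representing PAG* $P_r$ is obtained by removing from the complete graph every pair separated by at most $r$ nodes, and then applying the orientation rules.

**Definition 1 (stopping order).** $\tau(M)$ is the least $r\ge0$ such that every MAG that is $r$-equivalent to $M$ is Markov equivalent to $M$.

This should be distinguished from the last iteration that removes an edge. The latter is $s(M)$, the maximum of $\kappa_M$ over nonadjacent pairs (0 if there are none).

**Definition 2 (deletion).** A *deletion* of a PAG is a pair $(G,e)$, where $G$ is a member, $e=ab$ is an edge, and $\kappa_{G-e}(a,b)$ is finite. This number is the *order* of the deletion.

For a deletion, $G-e$ is a MAG, since removing an edge preserves separations. By F1, every edge of $G$ that is not bidirected gives a deletion.

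Given a PAG, let $U$ be the set of nodes that receive no arrowhead in it. A *circle component* is a connected component, possibly a single node, of the graph of ∘–∘ edges outside $U$. An orientation of a circle component is *valid* if it is acyclic and has no unshielded collider.

**Definition 3 (standard member).** Let $\omega$ be a valid orientation of all circle components. The graph $G^\omega$ is obtained by applying $\omega$ and turning every remaining circle into a tail.

An edge $p\to a$ is *visible* (Zhang, 2008b) if there is a path $y$ ∗→ $x_j\leftrightarrow\cdots\leftrightarrow x_1=p$, with $j\ge1$, such that every $x_i$ is a parent of $a$ and $y$ is not adjacent to $a$. In particular, if $p\to a$ is invisible, every parent of $p$ is a parent of $a$.

**Definition 4 (admissible set).** Let $a\leftrightarrow b$ be an edge of a MAG $G$. A set $W$ is *admissible* if it is anterior, excludes $a$ and $b$, and contains all visible parents of $a$ or $b$ and all endpoints of undirected edges. The graph $G_W$ is obtained by making every edge $p\to a$ or $p\to b$ with $p\notin W$ bidirected.

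If selection bias is excluded by assumption, restrict all MAGs to those without undirected edges and put $U=\emptyset$. The PAGs then have no edges — or –∘, and all results below hold with the same proofs.

### 3.2 Proposed Algorithm

After iteration $r$, the algorithm looks for a deletion of $P_r$ of order greater than $r$. It examines two kinds of candidate members.

Let $K$ be a clique, possibly empty, of ∘–∘ neighbors of a node $b\notin U$. By chordality, the component of $b$ has a valid orientation whose topological order begins with $K$ and then $b$. We say that it *starts with* $(K,b)$.

**Type I.** Fix a valid orientation $\omega_0$ and take $G^{\omega_0}$. In addition, for every maximal clique $Q$ of a circle component and every $b\in Q$, take one standard member that starts this component with $(Q\setminus\{b\},b)$ and agrees with $\omega_0$ elsewhere.

**Type II.** Let $a\leftrightarrow b$ be an edge of the PAG. The nodes $a,b$ lie in different circle components $C_a,C_b$ (Lemma 4). An orientation of any other component is *quiet* if it has no arrow $y\to p$ such that, for some $t\in\{a,b\}$, the PAG contains $p\to t$ or $p$ ∘→ $t$ while $y$ is not adjacent to $t$. This only prescribes the directions of certain edges. A quiet valid orientation can therefore be found in polynomial time whenever one exists (Dor and Tarsi, 1992).

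For every pair of cliques $K_a,K_b$ of ∘–∘ neighbors of $a,b$, fix a valid orientation $\omega(K_a,K_b)$. It starts $C_a$ with $(K_a,a)$, starts $C_b$ with $(K_b,b)$, and is quiet on every other component where this is possible. Let $G=G^{\omega(K_a,K_b)}$. For a set $X$ of parents of $a$ or $b$ in $G$, define the admissible set

$$W(X)=U\cup\mathrm{Ant}_G\big(X\cup\{\text{visible parents of }a\text{ or }b\}\big).$$

The candidates are the graphs $G_{W(X)}$ with $|X|\le r+1$.

**Algorithm 1: Iterative causal discovery with optimal stopping**

```
Main:
    for r = 0, 1, 2, ...:
        test each remaining edge given every set of r other nodes
        remove the separated edges and orient, obtaining P_r
        if Done(P_r, r): return P_r

Done(P, r):
    for each candidate G, all of Type I before Type II:
        for each edge ab of G:
            if r < κ_{G−ab}(a,b) < ∞: return False
    return True
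```

The function Done performs no CI tests. It can be attached to any procedure that computes $P_r$.

### 3.3 Correctness

The first two lemmas reduce stopping to a question about deletions. The remaining ones show that the candidates suffice.

**Lemma 1.** *For a MAG $N$, let $N^r$ be obtained by joining every nonadjacent pair $u,v$ with $\kappa_N(u,v)>r$, with a tail at $u$ if and only if $u\in\mathrm{Ant}_N(v)$. Then $N^r$ is a MAG that is $r$-equivalent to $N$ and has the same anterior relation.*

*Proof.* We add one such edge $uv$ to an ancestral graph $N$, and check that the result is ancestral, with the same anterior relation and the same separations of order at most $r$. The lemma follows by repetition.

The anterior relation is unchanged, so no arrowhead points at an ancestor. If the new edge is undirected, then $u,v$ are anterior to each other and already lie on undirected edges. If $u$ lies on an undirected edge, any collider-free path from $u$ to $v$ makes $u$ anterior to $v$. Such a path exists because $\kappa_N(u,v)>0$, so the new mark at $u$ is a tail. The new graph is thus ancestral.

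Let $Z$ separate $x,y$ in $N$, with $|Z|\le r$, and put $T=\mathrm{Ant}(\{x,y\}\cup Z)$. By F1, $T\setminus Z$ splits into $L\ni x$ and $R\ni y$ with no collider path of $N$ inside $T$ between them. Suppose the new graph has such a path, and let $\pi$ be a shortest one. Its interior lies in $Z$, and it uses the new edge, say with $u$ first.

Since $\kappa_N(u,v)>|Z|$, some $u$–$v$ path in $H_N(u,v)$ has no interior node in $Z$. Expand its edges into collider paths and substitute them for $uv$ in $\pi$. If $u$ is interior to $\pi$, the new edge has an arrowhead at $u$. Then every edge at $u$ inside $\mathrm{Ant}(u,v)$ has an arrowhead at $u$, so $u$ remains a collider. The same holds for $v$.

We obtain a chain of collider walks of $N$ from $L$ to $R$, inside $T$, whose junctions avoid $Z$. One of these walks goes from $L$ to $R$, and it contains a collider path. This is a contradiction. ∎

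By F4, $P_r$ is the PAG of $M^r$. By F3, if $N$ is $r$-equivalent to $M$, then $N^r$ is a member of $P_r$.

**Lemma 2.** *$\tau(M)>r$ if and only if $P_r$ has a deletion of order greater than $r$. Consequently, $\tau(M)$ is the maximum of $s(M)$ and the orders of all deletions of the PAG of $M$.*

*Proof.* If $\tau(M)>r$, some MAG $N$ is $r$-equivalent to $M$ and is not a member of $P_r$. Then $N^r\ne N$. Choose an added edge $e=ab$ with $\mathrm{Ant}(a,b)$ minimal under inclusion. As $N^r-e$ contains $N$, we have $\kappa_{N^r-e}(a,b)>r$. This number is finite if $e$ is not bidirected. If $a\leftrightarrow b$, every other pair in $\mathrm{Ant}(a,b)$ has a strictly smaller anterior set. Then $N^r-e$ and $N$ agree on $\mathrm{Ant}(a,b)$, and the number is again finite.

Conversely, let $(G,e)$ be a deletion of order greater than $r$, and put $N=G-e$. Every nonadjacent pair of $G$ is separated by some set of size at most $r$. That set also separates it in $N$, and hence in $N^r$. So $N^r$ has the skeleton of $G$ and is equivalent to it by F3. Thus $N$ and $G$ are both $r$-equivalent to $M$, and they have different skeletons.

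Finally, $M^r=M$ for $r\ge s(M)$, while for $r<s(M)$ the graph $M^r$ shows that $\tau(M)>r$. ∎

**Lemma 3.** *Let $(G,e)$ and $(G',e)$ be deletions of one PAG, with $e=ab$.*

1. *If some set separates $a,b$ in both $G-e$ and $G'-e$, the two orders are equal.*
2. *If $\mathrm{Ant}_G(a,b)\subseteq\mathrm{Ant}_{G'}(a,b)$, the order of $(G,e)$ is at most that of $(G',e)$.*

*Proof.* In the first case, $G-e$ and $G'-e$ are equivalent by F3. In the second, a collider path of $G-e$ inside $\mathrm{Ant}_G(a,b)$ cannot contain both $a$ and $b$. The subsequence given by F2 is therefore a collider path of $G'-e$. Hence $H_{G-e}(a,b)$ is a subgraph of $H_{G'-e}(a,b)$. ∎

**Lemma 4.** *For every PAG the following hold.*

1. *All edges inside a circle component are ∘–∘. In $G^\omega$, the nodes of a component have the same spouses and the same parents outside the component. These do not depend on $\omega$.*
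2. *Every $G^\omega$ is a member.*
3. *Let $N$ be a member, and order the nodes so that its directed edges point forward. Orienting the circle components by this order gives a valid $\omega$. Every arrowhead of $\omega$ is present in $N$, and every tail of $N$ is present in $G^\omega$.*

*Proof.* (1) By F4, an edge $u$ ∗→ $v$ propagates along ∘–∘ edges to the whole component of $v$. So $u$ is outside that component, and no ∘–∘ edge leaves $U$. Suppose $u\leftrightarrow v$ ∘–∘ $w$. On the edge $u$ ∗→ $w$, a tail at $u$ would forbid $u\leftrightarrow v$, and a circle at $u$ would force $v$ ∗→ $w$. Hence $u\leftrightarrow w$. The remaining edges into the component become directed in $G^\omega$.

(2) Let $G$ be a member given by F4 that extends $\omega$. It differs from $G^\omega$ only inside $U$, where $G^\omega$ is undirected. In both graphs $U$ is anterior and meets no bidirected edge, so $G^\omega$ is ancestral.

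For nonadjacent $u,v$, the set $T=U\cup\mathrm{Ant}_G(u,v)$ is anterior in both graphs. A collider path from $u$ to $v$ inside $T$, in either graph, is one in $G$. A collider $c\in U$ on it would form an unshielded collider $u\to c\leftarrow v$, which would appear in the PAG. So the path is inducing in $G$, which is impossible. Thus $T\setminus\{u,v\}$ separates in both graphs, and F3 applies.

(3) No undirected edge of $N$ has an endpoint outside $U$. So if $\omega$ contains $x\to y$, then $N$ has an arrowhead at $y$. An unshielded collider of $\omega$ would therefore be present in $N$ and in the PAG, which is impossible. All other arrowheads of $G^\omega$ come from the PAG, so $G^\omega$ keeps the tails of $N$. ∎

**Lemma 5.** *Let $(N,e)$ be a deletion, where $e$ is not bidirected in the PAG. Then some Type I candidate gives a deletion of at least the same order.*

*Proof.* By Lemmas 4(3) and 3(2), we may assume $N=G^\omega$. If $e$ is undirected, the anterior set of its endpoints lies in $U$ and is the same in $G^{\omega_0}$, so Lemma 3(2) applies.

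Otherwise $e$ is $a\to b$. The parents of $b$ in its component form a clique $K$. Let $Q\supseteq K\cup\{b\}$ be a maximal clique. Let $\omega_1$ start the component with $(K,b)$ and agree with $\omega_0$ elsewhere, and let $G^{\omega_2}$ be the candidate for $Q$ and $b$.

The node $b$ has the same parents in $G^\omega$ and $G^{\omega_1}$, and has no spouse or child in $\mathrm{Ant}(b)$. After $e$ is removed, its remaining parents therefore separate it from $a$ in both graphs. The orders are equal by Lemma 3(1). Finally, $\mathrm{Ant}_{G^{\omega_1}}(b)\subseteq\mathrm{Ant}_{G^{\omega_2}}(b)$, so Lemma 3(2) applies. ∎

Bidirected edges are harder. Giving their endpoints more ancestors can raise the order of a deletion, but it can also create an inducing path.

**Lemma 6.** *Let $G$ be a MAG.*

1. *Let $p\to a$ be invisible, and let $\pi$ be a collider path from $y$ to $p$ that avoids $a$ and has an arrowhead at $p$. Then for some $x\ne p$ on $\pi$, the section from $y$ to $x$, followed by an edge $x$ ∗→ $a$, is a collider path.*
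2. *If $W$ is admissible for $a\leftrightarrow b$, then $G_W$ is a MAG equivalent to $G$, in which $W\cup\{a,b\}$ is anterior.*

*Proof.* (1) Walk back from $p$ to the first node $x$ that is $y$ or is not a parent of $a$. Invisibility makes $x$ adjacent to $a$. The next node $x'$ toward $p$ satisfies $x$ ∗→ $x'\to a$, so the edge $xa$ has an arrowhead at $a$. If $x\ne y$, then $x$ is not a parent of $a$, so $x\leftrightarrow a$.

(2) The set $W\cup\{a,b\}$ is anterior in $G_W$ by construction, and it follows that $G_W$ is ancestral. Let $u,v$ be nonadjacent. The set $T=\mathrm{Ant}_G(u,v)$ is anterior in both graphs. Suppose $\pi$ is a shortest collider path of $G_W$ from $u$ to $v$ inside $T$. It is not a collider path of $G$, so it contains a changed edge, say $p\leftrightarrow a$, with $p$ interior.

Consider the section beyond $p$, away from $a$. If it contains $b$, the edge $a\leftrightarrow b$ shortens $\pi$. Otherwise the section is unchanged from $G$, and part 1 shortens $\pi$. So no such path exists, $T\setminus\{u,v\}$ separates in both graphs, and F3 applies. ∎

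**Lemma 7.** *Let $(N,e)$ be a deletion, where $e$ is $a\leftrightarrow b$ in the PAG. Then there are cliques $K_a,K_b$ and a set $W\supseteq U$, admissible in $G=G^{\omega(K_a,K_b)}$, such that $(G_W,e)$ is a deletion of at least the same order.*

*Proof.* Put $S=\mathrm{Ant}_N(a,b)\setminus\{a,b\}$, which is anterior in $N$. Apply Lemma 4(3) to an order that begins with $S$ and continues with $a,b$. Call the resulting orientation $\omega'$ and put $G'=G^{\omega'}$. Let $K_a,K_b$ be the parents of $a,b$ in their components under $\omega'$. These are cliques contained in $S$, and they define $G$.

*Construction of $W$.* Let $B_a$ be the set of non-descendants of $a$ in $C_a$. In a valid orientation, a non-descendant adjacent to a descendant is its parent. As there are no unshielded colliders, it is then a parent of every earlier node on a directed path from $a$, and so lies in $K_a$. Thus $C_a\setminus B_a$ is the connected component of $a$ in $C_a-K_a$, and $B_a$ is the same in $G$ and $G'$. Define $B_b$ likewise. Call $B_a$, $B_b$ and the circle components other than $C_a,C_b$ *blocks*.

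Let $A=\mathrm{Ant}_{G'}(S)$. Since $G'$ keeps the tails of $N$, we have $S\subseteq\mathrm{Ant}_{G'}(a,b)$. Hence $A$ contains neither $a$ nor $b$, nor any of their descendants in $G'$. Let $W$ be the union of $U$ and all blocks that meet $A$. Then $S\subseteq A\subseteq W$.

A parent of a node in a block either lies in that block or is a parent of the whole component. In the second case it lies in $A$ whenever the block meets $A$. So $W$ is anterior in both $G$ and $G'$.

*Step 1: in $G$ and $G'$, no collider path other than $e$ joins $a,b$ inside $W\cup\{a,b\}$.* Such a path would be bidirected, because $a,b$ have no children in $W$. By Lemma 4(1), we may replace each interior node by a node of $A$ in its block. So the PAG has a bidirected path $a=v_0,v_1,\dots,v_{m+1}=b$ with $m\ge1$ and interior in $A$.

Choose this path to minimize $\sum_{i=1}^m d(v_i)$, where $d$ is the directed distance to $S$ in $G'$. Some interior $v_i$ lies outside $S$, since otherwise the path would be inducing in $N-e$. Let $v_i\to y\to\cdots$ be a shortest directed path to $S$ in $G'$.

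Let $j<i<l$ be the nearest indices such that $v_j,v_l$ are not parents of $y$. They exist because $a,b\notin A$. Each of $v_j,v_l$ is a spouse of a parent of $y$. Hence it differs from $y$, and if it is adjacent to $y$ then it is a spouse of $y$. If both were adjacent to $y$, replacing $v_{j+1},\dots,v_{l-1}$ by $y$ and removing any loop would lower the sum. So we may assume that $v_j$ is not adjacent to $y$.

No subsequence of $\langle v_j,\dots,v_i,y\rangle$ with the same endpoints is a collider path in $G'$, since its last interior node would be a parent of $y$. By F2, this sequence is not a collider path in $N$, which forces $v_i\to y$ in $N$. All triples on a shortest directed path are unshielded non-colliders. So the whole path from $v_i$ to $S$ is directed in $N$, giving $v_i\in S$, a contradiction.

*Step 2: $W$ is admissible in $G$ and $G'$.* Let $p\notin W$ be a parent of $a$; the case of $b$ is symmetric. We have $p\notin C_a$ because $K_a\subseteq W$, and $p\notin C_b$ because $C_b$ consists of spouses of $a$. The edge $pa$ thus has an arrowhead at $a$ in the PAG. Since $p\notin S$, it is $p\leftrightarrow a$ in $N$.

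If $\omega'$ contains $y\to p$, then $y$ ∗→ $p\leftrightarrow a$ is a collider in $N$. The PAG has $y$ ∘–∘ $p$, so this collider is shielded. The same reasoning applies to every parent of $a$ or $b$ in the component of $p$, since that component is disjoint from $W$. Therefore $\omega'$ is quiet on this component, and so is $\omega(K_a,K_b)$.

Suppose $p\to a$ is visible in $G$ or $G'$ through $y$ ∗→ $x_j\leftrightarrow\cdots\leftrightarrow x_1=p$, with $j$ minimal. The edge $yx_j$ is not ∘–∘ in the PAG. For $j=1$ that would contradict quietness, and for $j>1$ it would give $y\leftrightarrow x_{j-1}$, contradicting minimality. So its arrowhead at $x_j$ is in the PAG, and $\langle y,x_j,\dots,x_1,a\rangle$ is a collider path in $N$. In the standard member, all $x_i$ are parents of $a$ and $y$ is not adjacent to $a$. This contradicts F2.

*Conclusion.* By Lemma 6, $G_W$ and $G'_W$ are members. By Step 1, $W$ separates $a,b$ in both after $e$ is removed, so the two deletions have equal order. Since $S\subseteq\mathrm{Ant}_{G'_W}(a,b)$, Lemma 3(2) shows that this order is at least that of $(N,e)$. ∎

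**Lemma 8.** *Let $G$ be a standard member, let $e$ be $a\leftrightarrow b$, and let $W\supseteq U$ be admissible. If $(G_W,e)$ is a deletion of order greater than $r$, then so is $(G_{W(X)},e)$ for some set $X$ of at most $r+1$ parents of $a$ or $b$.*

Thus the hidden separating set may be arbitrarily large, but only $r+1$ choices are needed to make it larger than $r$.

*Proof.* Let $T$ and $T_X$ be the sets $\mathrm{Ant}(a,b)$ in $G_W$ and $G_{W(X)}$. Let $H$ and $H_X$ be their augmented graphs in $G-e$. The two orders are the minimum $a$–$b$ cuts in $H$ and $H_X$. For $X\subseteq W$ we have $T_X\subseteq T$ and $H_X\subseteq H$, so the second order is finite. It remains to choose $X\subseteq W$ that makes it exceed $r$.

All paths below lie in $G-e$, inside $T$. No collider path contains both $a$ and $b$.

Call the nodes of $T\setminus T_\emptyset$ *optional*. An optional parent of $a$ lies outside $W(\emptyset)$. It therefore has no undirected edge, its edge to $a$ is invisible, and all its parents are parents of $a$. The same holds for $b$. The set $T_\emptyset\setminus\{a,b\}$ is anterior in $G$, so an anterior path from an optional node stays optional until it reaches $\{a,b\}$. Going backward along that path shows that *every optional node is a parent of $a$ or $b$*.

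Lemma 6(1) gives the following property, and its counterpart with $a,b$ exchanged.

> (∗) On a shortest collider path from $a$ to a given node, no optional interior node is a parent of $a$. Every such node is therefore a parent of $b$.

Let $Y$ be the set of optional nodes adjacent in $H$ to both $a$ and $b$. For $y\in Y$, take shortest collider paths to $a$ and to $b$, and let the *rank* of $y$ be the larger of their lengths. By (∗), the optional interior nodes of these paths lie in $Y$ and have smaller rank.

Let $X$ consist of $\min(r+1,|Y|)$ nodes of $Y$ of least rank. Then every node of $X$ is adjacent to both $a$ and $b$ in $H_X$. If $|X|=r+1$, we are done.

Otherwise $X=Y$. Let $a=u_0,u_1,\dots,u_m=b$ be a chordless path in $H$, and expand each edge into a shortest collider path. We claim that no optional node $c\notin Y$ occurs. Suppose one does, and assume by symmetry that it is a parent of $a$. Then no collider path contains both $c$ and $b$.

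- Suppose $c$ is interior to the expansion of $u_iu_{i+1}$. Either this expansion contains $a$, or Lemma 6(1) applies to its section from $u_{i+1}$ to $c$. In both cases $u_{i+1}$ is adjacent to $a$ in $H$. So $i=0$, contradicting (∗).
- Suppose $c=u_i$. Then $i=1$. Since $u_2$ is not adjacent to $a$ in $H$, the expansion of $u_1u_2$ avoids $a$ as well as $b$. By Lemma 6(1), it has no arrowhead at $c$. It therefore begins with $c\to c'$, where $c'$ is optional. If $c'$ were a parent of $b$, then $c$ would be one too. So $c'$ is a parent of $a$, and $c'\ne u_2$. Now Lemma 6(1), applied at the collider $c'$, makes $u_2$ adjacent to $a$ in $H$, a contradiction.

Hence every chordless $a$–$b$ path of $H$ is a path of $H_X$. Every cut of $H_X$ is then a cut of $H$, and has more than $r$ nodes. ∎

**Theorem 1.** *For every MAG $M$, Algorithm 1 holds a sound PAG after each iteration, stops after iteration $\tau(M)$, and returns the PAG of $M$. If $\tau(M)\ge1$, every deterministic algorithm that returns the correct PAG for all MAGs performs a test of order at least $\tau(M)$ on $M$.*

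*Proof.* The marks of $P_r$ are sound because $M^r$ and $M$ have the same anterior relation. All candidates are members, by Lemmas 4 and 6. If a deletion of order greater than $r$ exists, a candidate provides one, by Lemmas 5, 7 and 8. So by Lemma 2, Done$(P_r,r)$ is true exactly when $r\ge\tau(M)$. At that point $M^r=M$.

For the lower bound, take a MAG $N$ that is $(\tau(M)-1)$-equivalent, but not Markov equivalent, to $M$. An algorithm that stays below order $\tau(M)$ on $M$ receives the same answers on $N$, and is wrong on one of them. ∎

### 3.4 Complexity and Efficiency Analysis

**Theorem 2.** *Done$(P_r,r)$ runs in time $n^{r+O(1)}$. It also runs in time $2^{O(\Delta)}n^{O(1)}$, where $\Delta$ is the maximal degree of $P_r$, and in polynomial time if $P_r$ has no bidirected edge. Algorithm 1 runs in time $n^{\tau(M)+O(1)}$.*

*Proof.* Each candidate is built and checked in polynomial time. A chordal graph has at most $n$ maximal cliques, so there are $O(n^2)$ candidates of Type I. Without bidirected edges there are no others.

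In the Type I candidate for $Q$ and $b$, deleting an edge $a\to b$ inside $Q$ has order at least $|Q|-2$. So Type II is reached only if all cliques of circle components have at most $r+2$ nodes. There are then $O(2^rn)$ choices for each of $K_a,K_b$, and at most $(\mathrm{e}n/(r+1))^{r+1}$ choices for $X$. Their product is $O(n^{r+3})$ per edge. All three sets consist of neighbors of $a$ or $b$, which gives the bound in $\Delta$. Finally, iteration $r$ performs at most $n^{r+2}$ tests. ∎

Consequently, if any correct algorithm uses tests of bounded order on a family of MAGs, then Algorithm 1 learns that family in polynomial time, without being told the family or the bound.

We now show that the exponent must grow with $r$.

**Lemma 9.** *Given an undirected graph $\Gamma$ on $\{1,\dots,m\}$ with independence number $\alpha\ge3$, one can construct in polynomial time a MAG $M$ with $2m^2+5m+2$ nodes, $s(M)\le6$ and $\tau(M)=2\alpha+1$.*

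*Proof.* The nodes are $a,b$ and $w_j,v_j,c_j,d_j,z_j,x_{j,i},y_{j,i}$ for $1\le i,j\le m$. The edges are:

- $a\leftrightarrow b$, and $a\leftrightarrow v_j\leftrightarrow c_j\leftrightarrow d_j\leftrightarrow b$;
- $w_j\to v_j\to z_j$, and $z_1\to\cdots\to z_m\to b$;
- $c_j\to x_{j,1}\to\cdots\to x_{j,m}$, and $y_{j,1}\to\cdots\to y_{j,m}\to d_j$;
- $x_{j,i}\to y_{i,j}$ whenever $i,j$ are adjacent in $\Gamma$;
- a directed edge into $a$ from every $c$, $d$, $x$ and $y$ node.

Thus $c_j$ is an ancestor of $d_i$ exactly when $i,j$ are adjacent in $\Gamma$, and the graph is ancestral. Since $a,b$ have no children, an inducing path must be a section of some $\langle a,v_j,c_j,d_j,b\rangle$. The nonadjacent pairs there are $(v_j,d_j)$, $(c_j,b)$ and $(v_j,b)$, and none of their sections is inducing. So $M$ is a MAG.

*Features shared by all members.* Every arrowhead at $a$ or $b$, and every arrowhead on a bidirected edge, belongs to an unshielded collider. It is therefore present in every member. The directed paths from $v_j$ to $b$ and from $c_j$ to $d_i$ are also present in every member. To see this, prefix them with $w_j$ and $v_j$ respectively. They then start with an invariant arrowhead and continue through unshielded non-colliders.

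*Pairs other than $\{a,b\}$.* Consider the augmented graph of $M-\{a,b\}$. It is the union of the cliques $\{w_j,v_j,c_j,d_j,y_{j,m}\}$ and of the cliques formed by each $x$, $y$ or $z$ node with its parents. Its degree is at most 6.

Take a member and a pair $u,u'$ with $u\notin\{a,b\}$. Remove their edge if there is one, and suppose they are then separable. Inside $\mathrm{Ant}(u,u')$, collider paths from $u$ avoid $u'$. They also avoid $a$ and $b$, which are anterior only to themselves. By F2, $u$ has at most 6 neighbors in the augmented graph of this set, and these form a cut. So $s(M)\le6$, and every deletion of an edge other than $ab$ has order at most 6.

*Upper bound for $ab$.* Let $(N,ab)$ be a deletion. Put $T=\mathrm{Ant}_N(a,b)$ and $I=\{j:d_j\in T\}$. Every $v_j$ is in $T$. So $c_j\notin T$ for $j\in I$, since otherwise $\langle a,v_j,c_j,d_j,b\rangle$ would be inducing. Hence $I$ is independent in $\Gamma$.

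Collider paths of $N-ab$ from $b$ inside $T$ avoid $a$. By F2, they can end only at $z_m$, or at $d_j$ or $y_{j,m}$ with $j\in I$. So the order is at most $2\alpha+1$.

*Lower bound for $ab$.* Let $I$ be a maximum independent set, and put $W=\mathrm{Ant}_M(\{z_m\}\cup\{d_j:j\in I\})$. Every edge into a parent of $a$ comes from a neighbor of $a$, so all directed edges into $a$ are invisible. The only parent of $b$ is $z_m$. Thus $W$ is admissible.

For no $j$ does $W$ contain both $c_j$ and $d_j$, so $(M_W,ab)$ is a deletion. In its augmented graph, the nodes $d_j,y_{j,m}$ with $j\in I$ are common neighbors of $a$ and $b$. The path $\langle a,v_m,z_m,b\rangle$ avoids them. So the order is at least $2\alpha+1$, and Lemma 2 completes the proof. ∎

**Theorem 3.** *Consider the problem of deciding, from $r$ and $P_r$, whether $\tau(M)\le r$.*

1. *It is coNP-complete.*
2. *Under the exponential time hypothesis, it has no algorithm with running time $f(r)n^{o(r)}$ for any computable $f$.*
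3. *Let $\varepsilon>0$. Unless P = NP, no polynomial-time stopping rule always stops between iterations $\tau(M)$ and $n^{1/2-\varepsilon}(\tau(M)+1)$.*

*Proof.* A deletion of order greater than $r$ certifies a negative answer. It can be checked by a minimum cut and a polynomial-time equivalence test against a standard member (Ali et al., 2009). So the problem is in coNP.

Given an instance $(\Gamma,k)$ of Independent Set, add three isolated nodes and increase $k$ by three. Build $M$ by Lemma 9 and put $r=2k$. Then $P_r$ is the PAG of $M$, and $\tau(M)\le r$ if and only if $\alpha<k$. This proves part 1. It also proves part 2, because Independent Set has no $f(k)m^{o(k)}$ algorithm under the hypothesis (Chen et al., 2006).

For part 3, all the PAGs $P_0,P_1,\dots$ can be computed from $M$ in polynomial time by minimum cuts. Running the rule on them would approximate $\alpha$ within a factor $O(m^{1-2\varepsilon})$, which is NP-hard (Zuckerman, 2007). ∎

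## 4 Evaluation on Explicit Graphs

The following comparisons are exact calculations with a perfect oracle.

### 4.1 The Optimal Iteration

A bidirected cycle with $n\ge4$ is the only member of its class. Nonadjacent nodes are marginally independent and every deletion has order 0, so $\tau=0$. Every other node is in the Possible-D-Sep set of every edge, so FCI and the 2020 version of ICD continue to order $n-2$.

For a single node with $n-1$ independent parents, we again have $s=0$, and every deletion disconnects the graph. So $\tau=0$, while FCI, RFCI and the 2021 version of ICD continue to order $n-2$.

A long run is sometimes necessary. Take $a\to b$ together with $n-2\ge2$ pairwise nonadjacent common children. Here $s=2$ and all marks of the PAG are circles. If selection bias is excluded, each node of a standard member has at most two parents, so all deletions have order at most 1 and $\tau=2$. If selection bias is allowed, the undirected graph is a member. Deleting $ab$ from it has order $n-2$, so $\tau=n-2$.

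### 4.2 Restricting the Search by Distance

Algorithm 1 tries all condition sets of size $r$. ICD tries only nodes reached by short PDS-paths, on which every triple is a collider or a triangle. This restriction does not always produce $P_r$, so it cannot simply be combined with our rule.

For $i=1,2,3$ and $j=1,2$, take the edges $z_i\to p_{i,j}\to a$ and $z_i\to q_{i,j}\to b$. Every nonadjacent pair other than $a,b$ is separated by at most two nodes. The unique smallest set separating $a,b$ is $\{z_1,z_2,z_3\}$. So the skeleton of $P_2$ is the true skeleton together with $ab$.

A path from $a$ or $b$ to $z_i$ ends with $\langle a,p_{i,j},z_i\rangle$ or $\langle b,q_{i,j},z_i\rangle$. Both are unshielded non-colliders, so no PDS-path reaches $z_i$. ICD's step with $r=3$, applied to the correct $P_2$, therefore keeps an edge that is absent from $P_3$. This is a counterexample to the size–distance claim of Rohekar et al. (2020, Lemma 2; 2021, Lemma 1). None of our proofs uses that claim.

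## 5 Conclusions

An $r$-representing PAG is certain to be final exactly when it has no deletion of order greater than $r$. This can be decided in time $n^{r+O(1)}$, which is within a polynomial factor of the worst-case cost of one exhaustive iteration. The resulting algorithm is anytime, sound and complete, and its largest condition set is optimal on every graph. Bidirected edges make the optimal stopping iteration hard even to approximate.

The optimality concerns the order of the tests under a perfect oracle. Reducing the number of tests within an iteration, and analyzing the rule under statistical errors, are left for future work.

## References

- Ali, R. A., Richardson, T. S., and Spirtes, P. (2009). Markov equivalence for ancestral graphs. *Annals of Statistics* 37.
- Chen, J., Huang, X., Kanj, I. A., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72.
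- Chickering, D. M. (2002). Optimal structure identification with greedy search. *JMLR* 3.
- Chickering, D. M. (2020). Statistically efficient greedy equivalence search. *UAI*.
- Claassen, T., Mooij, J. M., and Heskes, T. (2013). Learning sparse causal models is not NP-hard. *UAI*.
- Colombo, D., Maathuis, M. H., Kalisch, M., and Richardson, T. S. (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics* 40.
- *Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables* (2026). arXiv:2612.24476.
- Dor, D., and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.
- Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*.
- Malouche, D. (2007). Determining full conditional independence by low-order conditioning. arXiv:0705.1613.
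- Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
- Rohekar, R. Y., Gurwicz, Y., Nisimov, S., and Novik, G. (2020). A single iterative step for anytime causal discovery. arXiv:2012.07513.
- Rohekar, R. Y., Nisimov, S., Gurwicz, Y., and Novik, G. (2021). Iterative causal discovery in the possible presence of latent confounders and selection bias. *NeurIPS*.
- Spirtes, P. (2001). An anytime algorithm for causal inference. *AISTATS*.
- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.
- Spirtes, P., and Richardson, T. (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*.
- Tian, J. (2005). Generating Markov equivalent maximal ancestral graphs by single edge replacement. *UAI*.
- van der Zander, B., Liśkiewicz, M., and Textor, J. (2019). Separators and adjustment sets in causal graphs. *Artificial Intelligence* 270.
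- Wienöbst, M., and Liśkiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. *AAAI*.
- Zhang, Jiaqi, Shiragur, K., and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
- Zhang, Jiji (2008a). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
- Zhang, Jiji (2008b). Causal reasoning with ancestral graphs. *JMLR* 9.
- Zhang, Jiji, and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.
- Zhao, H., Zheng, Z., and Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. *Science in China, Series A* 48.
- Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.
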